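\documentclass[12pt]{amsart}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\begin{center}
\large
Generic uniqueness and exact penalty rates for an anti-tumor therapy model with a smooth monotone drug response
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{quote}\small
\textsc{Abstract.}
We study the optimal control problem of Kovtanyuk, Kuttler, Koshel and Chebotarev, in which the tumor density is minimized under two-sided bounds on the drug concentration. Their sufficient condition for solvability is replaced by a necessary and sufficient one. Suppose in addition that the drug response is nonincreasing and has a locally Lipschitz derivative. Then the optimal control is unique for all initial densities outside countably many Lipschitz hypersurfaces. No convexity or smallness is assumed, and the exceptional set can separate the space of initial densities. For almost every initial density, the cost grows quadratically away from the optimum, the optimum is Lipschitz stable, and the penalty method approximates the control with error $O(\varepsilon^{1/4})$. The leading constant of this error is computed. It is positive if the concentration meets its lower bound at an interior time of the interval on which that bound is imposed.
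\end{quote}

\section{Introduction}

The design of a treatment plan is often posed as an optimal control problem, either for ODEs \cite{SL} or for spatially distributed models (see, e.g., \cite{CGRS,LBH,Zhao}). For distributed models, the usual results are existence of an optimal control and necessary conditions. The recent paper \cite{LBH} obtains both under a constraint on the tumor density. These problems are in general nonconvex, and uniqueness is typically proved under a smallness assumption, such as a short treatment period \cite{Zhao}.

Kovtanyuk, Kuttler, Koshel and Chebotarev \cite{KKKC} considered a model in which the drug concentration obeys its own equation and must stay between two levels. They proved solvability when the levels are far enough apart. They also showed that, along a sequence of penalty parameters, the penalized controls converge weakly to an optimal one. Uniqueness, stability and rates of convergence are not treated there, and we know of no later results on these questions for this problem.

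Nonlinear control problems can have several global minimizers \cite{Pighin,CH}. For smooth finite-dimensional problems without state constraints, uniqueness for most initial states is classical: the gradient of the value function determines the initial adjoint state, and the optimality system is then solved as a Cauchy problem (see \cite{CS}, and \cite{BMN} for refinements). For parabolic problems, \cite{DJV} derives differentiability of the value function from uniqueness and growth assumptions. The classical argument does not apply to the model of \cite{KKKC}. The initial concentration is fixed, so its adjoint variable is not determined. Moreover, solutions of the optimality system may branch where a state constraint is active.

In this paper we first find the exact condition for solvability (Theorem~\ref{T1}). The main result, Theorem~\ref{T2}, concerns drug responses that have a locally Lipschitz derivative and are either nonincreasing or of nonzero slope at three given levels. It gives uniqueness, global quadratic growth and stability for almost every initial density. The key point is that two optimal concentrations cannot oscillate around each other immediately after they separate, so the separation is detected by the high eigenmodes of the diffusion operator. For the same data we then find the asymptotics of the penalty error (Theorem~\ref{T4}). Two examples show that the exceptional set cannot be omitted and that the rates are attained.

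\section{Formulation of the optimal control problem}

Let $\Omega$ be a bounded Lipschitz domain and $Q=\Omega\times(0,T)$. Put $H=L^2(\Omega)$, with norm $\|\cdot\|$ and inner product $(\cdot,\cdot)$, and
\[
V=H^1_0(\Omega),\quad U=L^2(0,T),\quad Y=\{y\in L^2(0,T;V): y'\in L^2(0,T;V')\}.
\]
We write $\langle\cdot,\cdot\rangle$ for the inner product of $U$, $|\cdot|_p$ for the norm of $L^p(0,T)$, and $\xi^\pm=\max(\pm\xi,0)$. Define $A:V\to V'$ by $(Ay,v)=(k\nabla y,\nabla v)$. The tumor density $y$, the drug concentration $s$ and the drug supply $u$ are related by
\begin{equation}\label{state}
y'+Ay=d(s)y,\quad y(0)=y_0;\qquad s'+Ms=u,\quad s(0)=0.
\end{equation}
Positive numbers $M,\lambda,s_-,s_+$ and $t_0\in(0,T)$ are fixed throughout.

\medskip
\noindent{\bf Problem ($P$).} Minimize
\[
J(y,u)=\frac12\|y\|^2_{L^2(Q)}+\frac\lambda2\|u\|_U^2
\]
over $y\in Y$, $u\in U$, subject to \eqref{state}, $s\le s_+$ on $[0,T]$, and $s\ge s_-$ on $[t_0,T]$.
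\medskip

The optimal value is denoted by $j=j(y_0)$. We use the following conditions.

\smallskip
\noindent $(i)$ $k$ is measurable, $0<k_0\le k(x)\le k_1$, and $y_0\in H$.

\noindent $(ii)$ $d:\mathbb R\to\mathbb R$ is locally Lipschitz.

\noindent $(iii)$ $d$ has a locally Lipschitz derivative.

\noindent $(iv)$ Either (a) $d$ is nonincreasing, or (b) $d'(0)\,d'(s_-)\,d'(s_+)\ne0$.
\smallskip

Conditions (i), (ii) are those of \cite{KKKC} without the sign assumption on $d$. Conditions (iii), (iv) allow, for instance, the Hill laws $d(s)=d_0-d_1s^m/(d_2+s^m)$ with $d_1,d_2>0$ and $m=1$ or $m\ge2$, continued affinely to $s<0$.

It is convenient to take $s$ as the unknown. On $X=\{s\in H^1(0,T):s(0)=0\}$ we use the inner product
\[
a(s,h)=\langle s'+Ms,h'+Mh\rangle=\int_0^T(s'h'+M^2sh)\,dt+Ms(T)h(T).
\]
Then $u\mapsto s$ is an isometry of $U$ onto $X$. Let $K\subset X$ be the closed convex set defined by the two constraints. For $\eta\ge0$, the truncation $[h]_\eta=(|h|-\eta)^+\operatorname{sign}h$ satisfies
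\begin{equation}\label{trunc}
a(h,\psi)\ge\|\psi\|_X^2\quad\text{for }\psi=[h]_\eta .
\end{equation}
The same is true if $\psi$ equals $[h]_\eta$ on an interval at whose ends $[h]_\eta=0$, and $\psi=0$ elsewhere.

Let $\{\varphi_n\}$ be an orthonormal basis of $H$ with $A\varphi_n=\mu_n\varphi_n$, $0<\mu_n\to\infty$. For $s\in X$ put
\begin{gather*}
z_s(t)=\int_0^td(s(\tau))\,d\tau,\qquad w(t)=\|e^{-tA}y_0\|^2,\\
P_s=\int_0^Te^{2z_s(t)}e^{-2tA}\,dt,\qquad \Phi_s(t)=\int_t^Twe^{2z_s}\,d\tau,\\
G(s)=\tfrac12(P_sy_0,y_0)=\tfrac12\Phi_s(0),\qquad I(s)=G(s)+\tfrac\lambda2\|s\|_X^2 .
\end{gather*}
Under (iii) we also put $g_s=d'(s)\Phi_s$.

\section{Solvability of the optimal control problem}

\begin{lemma}\label{L1}
Let conditions (i), (ii) hold. The density corresponding to $s\in X$ is $y_s=e^{z_s(t)}e^{-tA}y_0$, and $J(y_s,u)=I(s)$. If $|s|_\infty$, $|v|_\infty$ and $\|y_0\|$ stay bounded, then $\|P_s\|\le C$ and
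\[
\|P_s-P_v\|+|G(s)-G(v)|\le C|s-v|_1,\qquad\|y_s-y_v\|_Y\le C|s-v|_\infty .
\]
If (iii) also holds, then
\begin{equation}\label{taylor}
|g_s-g_v|_\infty\le C|s-v|_\infty,\quad|G(v)-G(s)-\langle g_s,v-s\rangle|\le C|s-v|^2_\infty .
\end{equation}
\end{lemma}
\begin{proof}
The substitution $y=e^{z_s}\tilde y$ turns the first equation in \eqref{state} into $\tilde y'+A\tilde y=0$. The Lipschitz estimates follow from $|z_s-z_v|_\infty\le C|s-v|_1$ and $|z_s'-z_v'|\le C|s-v|$. Under (iii), Fubini's theorem gives
\[
G'(s)h=\int_0^Twe^{2z_s}\int_0^td'(s)h\,d\tau\,dt=\langle g_s,h\rangle ,
\]
and \eqref{taylor} follows.
\end{proof}

Thus ($P$) is the minimization of $I$ on $K$. A bounded sequence $s_i$ in $X$ has a subsequence converging weakly and uniformly to some $s$, and along it $G(s_i)\to G(s)$. If also $I(s_i)\to I(s)$, the norms converge, so the convergence in $X$ is strong.

Let $s_-\le s_+$. Then $K$ contains $s_-\min(t/t_0,1)$. Let $\chi$ be the indicator of $[t_0,T]$, and for $\varepsilon>0$ put
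\[
r_s=(s-s_+)^+-\chi\,(s_--s)^+,\qquad E_\varepsilon(s)=\frac\lambda2\|s\|_X^2+\frac1\varepsilon\|r_s\|_U^2 .
\]
Let $E_0=\frac\lambda2\|\cdot\|_X^2$ on $K$ and $E_0=+\infty$ elsewhere. For $g\in L^\infty(0,T)$ and $\varepsilon\ge0$, denote by $S_\varepsilon g$ the minimizer of the strongly convex functional $E_\varepsilon+\langle g,\cdot\rangle$. In particular, $\bar s=S_0g\in K$ is characterized by
\begin{equation}\label{VI}
\lambda a(\bar s,v-\bar s)+\langle g,v-\bar s\rangle\ge0\qquad\forall v\in K .
\end{equation}
We set
\[
\omega=\sqrt{2/(\lambda\varepsilon)},\qquad\ell(t)=\chi(t)\bigl(e^{-\omega(t-t_0)}+e^{-\omega(T-t)}\bigr),
\]
and call $\varepsilon>0$ small if $\omega\ge1$ and $e^{-\omega(T-t_0)}\le1/2$. The next lemma uses the standard maximum principle technique for obstacle problems \cite{KS}.

\begin{lemma}\label{L2}
Let $s_-\le s_+$, $|g|_\infty\le R$, $s=S_\varepsilon g$ and $\bar s=S_0g$. For small $\varepsilon$,
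\begin{equation}\label{est}
\begin{gathered}
|r_s|\le C\omega^{-2}+C\omega^{-1}\ell,\qquad|s'|\le C,\qquad|s''|\le C+C\omega\ell,\\
(s-s_+)^+\le C\omega^{-2},\qquad|s-\bar s|_\infty\le C\omega^{-1},
\end{gathered}
\end{equation}
where $C$ depends on $g$ only through $R$. Moreover, $|\bar s''|\le C$ on $(0,t_0)$ and on $(t_0,T)$. As $\varepsilon\to0$, $s'\to\bar s'$ uniformly on $(0,t_0)$ and locally uniformly on $(t_0,T)$.
\end{lemma}
\begin{proof}
Comparison with a fixed element of $K$ bounds $\|s\|_X$, hence $|s|_\infty$. The Euler equation is
\begin{equation}\label{euler}
s''=\omega^2r_s+M^2s+g/\lambda,\qquad s(0)=0,\quad s'(T)=-Ms(T).
\end{equation}
By the boundary conditions, a maximum of $s$ exceeding $s_+$ is interior. Since $s''$ cannot be positive a.e.\ near it, $\omega^2(s-s_+)^+\le C$. Hence $s''$ and $s'$ are bounded on $[0,t_0]$.

On $[t_0,T]$, the function $v=s_--s$ now satisfies $v''\ge\omega^2v^+-C_1$ and $|v'(t_0)|,|v'(T)|\le C_1$. Put $q=v-C_1\omega^{-2}-3C_1\omega^{-1}\ell$. Then $q'(t_0)>0>q'(T)$ and $q''\ge\omega^2q$. So $q$ has no positive maximum, and $q\le0$. This proves the bound for $r_s$. The bounds for $s''$ and $s'$ follow from \eqref{euler}.

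Next take $\psi=[s-\bar s]_\eta$ with $\eta=|r_s|_\infty\le C/\omega$. Then $\bar s+\psi\in K$ and $r_s\psi\ge0$. Testing \eqref{euler} with $\psi$ and using \eqref{VI}, we get $a(s-\bar s,\psi)\le0$. By \eqref{trunc}, $\psi=0$, which completes \eqref{est}. The remaining assertions follow from \eqref{est} and the Arzel\`a--Ascoli theorem.
\end{proof}

By this lemma, $\nu=\lambda(M^2\bar s-\bar s'')+g$ is a bounded function on $(0,T)\setminus\{t_0\}$. Local variations in \eqref{VI} show that, almost everywhere,
\begin{equation}\label{sign}
\nu>0\ \Rightarrow\ t>t_0\text{ and }\bar s=s_-;\qquad\nu<0\ \Rightarrow\ \bar s=s_+ .
\end{equation}

\begin{lemma}\label{L3}
Let conditions (i), (ii) hold and $s_-\le s_+$. For each $\varepsilon\ge0$, the functional $I_\varepsilon=G+E_\varepsilon$ attains its minimum on $X$. The minimizers are bounded in $X$, and each has the form $s=S_\varepsilon g$ with $|g|_\infty\le R$. These bounds are uniform in $\varepsilon$ and in $y_0$ from a bounded set. Under (iii), one can take $g=g_s$.
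\end{lemma}
\begin{proof}
Existence and boundedness hold because $K\neq\emptyset$ and $G$ is nonnegative and weakly sequentially continuous. By Lemma~\ref{L1}, a minimizer $s$ is a local, hence global, minimizer of the convex functional $E_\varepsilon+R|\cdot-s|_1$, with a uniform $R$. By the sum rule for subdifferentials, $-g\in\partial E_\varepsilon(s)$ for some $g$ with $|g|_\infty\le R$. This means that $s=S_\varepsilon g$. Under (iii), the inclusion with $g=g_s$ is the first-order condition.
\end{proof}

\begin{theorem}\label{T1}
Let conditions (i), (ii) hold. Problem ($P$) is solvable if and only if $s_-\le s_+$. Every optimal control is Lipschitz on $(0,t_0)$ and on $(t_0,T)$. If $d$ is nonincreasing, every optimal control is nonnegative.
\end{theorem}
\begin{proof}
If $s_->s_+$, then $K$ is empty. Otherwise, Lemmas~\ref{L2} and \ref{L3} give existence and regularity.

Let $d$ be nonincreasing, and let $s$, $u$ be optimal. The function $m(t)=\max_{\tau\le t}e^{M\tau}s(\tau)$ is absolutely continuous, with $0\le m'\le e^{Mt}u^+$. So $v=e^{-Mt}m$ satisfies $s\le v\le s_+$ and $0\le v'+Mv\le u^+$. Thus $v\in K$ and $G(v)\le G(s)$. Optimality gives $\|u\|_U\le\|u^+\|_U$, that is, $u\ge0$.
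\end{proof}

For comparison, \cite[Theorem~1]{KKKC} assumes $(1-e^{-MT})s_-\le(1-e^{-Mt_0})s_+$.

We shall also use a consequence of Lemmas~\ref{L1} and \ref{L3}, which we call \emph{closedness}. If $y_0^i\to y_0$ in $H$ and $s_i$ is optimal for $y_0^i$, then a subsequence of $s_i$ converges uniformly to a concentration that is optimal for $y_0$.

\section{Uniqueness and stability of the optimal control}

Variation of $y_0$ will give information on the moments of $e^{2z_s}$ with respect to the functions $e^{-2\mu_nt}$. These functions need not be complete in $U$: by M\"untz's theorem, they are not if $\Omega$ is an interval. The following lemma replaces completeness.

\begin{lemma}\label{L4}
Let $h\in X$, $b,\rho\in C[0,T]$ and $\rho>0$. Put $\zeta(t)=\int_0^tbh\,d\tau$ and $\zeta^*(t)=\max_{[0,t]}|\zeta|$. Suppose that
\begin{equation}\label{mom}
\int_0^Te^{-\mu t}\rho\zeta\,dt=0\quad\text{for an unbounded set of }\mu>0,
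\end{equation}
and that, with a fixed $C$,
\begin{equation}\label{loop}
\int_{t_1}^{t_2}h'^2\,dt\le C\int_{t_1}^{t_2}|h|\,(|h|+\zeta^*)\,dt
\end{equation}
whenever $t_1<t_2$ are zeros of $h$. If $\zeta\not\equiv0$ and $\tau=\max\{t:\zeta^*(t)=0\}$, then $b$ takes both positive and negative values in every right neighborhood of $\tau$.
\end{lemma}
\begin{proof}
We first show that $h$ has no zeros in $(\tau,\tau+\eta]$ for some $\eta>0$. This is clear if $h(\tau)\ne0$. If $h(\tau)=h(t_2)=0$, then \eqref{loop} and $\zeta^*(\tau)=0$ give
\[
\int_\tau^{t_2}h'^2\,dt\le C(t_2-\tau)\max_{[\tau,t_2]}h^2\le C(t_2-\tau)^2\int_\tau^{t_2}h'^2\,dt .
\]
For small $t_2-\tau>0$, this forces $h=\zeta=0$ on $[\tau,t_2]$, contrary to the choice of $\tau$.

Suppose that, after decreasing $\eta$, the function $b$ does not change sign on $(\tau,\tau+\eta]$. Then $\zeta$ is monotone there. By the choice of $\tau$, it has no zeros there; say $\zeta>0$. Hence, with $c>0$ independent of $\mu$,
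\[
\int_0^Te^{-\mu t}\rho\zeta\,dt\ge c\,e^{-\mu(\tau+\eta/2)}-Ce^{-\mu(\tau+\eta)} .
\]
For large $\mu$ this contradicts \eqref{mom}.
\end{proof}

Let $H_0$ be the set of finite linear combinations of the $\varphi_n$. The next lemma shows that the vector $P_sy_0$ distinguishes an optimal concentration from other stationary ones, even to first order.

\begin{lemma}\label{L5}
Let conditions (i)--(iv) hold, let $y_0\notin H_0$, and let $\bar s$ be optimal. Let $s_i\in K\setminus\{\bar s\}$ converge in $X$, let $\theta_i\to0$, and suppose that for all $v\in K$
\begin{equation}\label{VIi}
\lambda a(s_i,v-s_i)-\theta_i\,a(s_i-\bar s,v-s_i)+\langle g_{s_i},v-s_i\rangle\ge0 .
\end{equation}
Then $(P_{s_i}-P_{\bar s})y_0/\|s_i-\bar s\|_X$ does not tend to zero weakly in $H$.
\end{lemma}
\begin{proof}
Assume the contrary. Put
\[
\delta_i=\|s_i-\bar s\|_X,\qquad h_i=\frac{s_i-\bar s}{\delta_i},\qquad\gamma_i=\frac{g_{s_i}-g_{\bar s}}{\delta_i},
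\]
and let $s_*=\lim s_i$, $\delta_*=\lim\delta_i$. Along a subsequence, $\theta_i<\lambda$, and $h_i\to h$ weakly in $X$ and uniformly. Then $s_*=\bar s+\delta_*h$.

\emph{Step 1: the moments.} Define
\[
b=\int_0^1d'\bigl(\bar s+\xi(s_*-\bar s)\bigr)\,d\xi,\qquad\rho=2\int_0^1e^{2z_{\bar s}+2\xi(z_{s_*}-z_{\bar s})}\,d\xi,
\]
and let $\zeta$, $\zeta^*$ be as in Lemma~\ref{L4}. Then $(e^{2z_{s_i}}-e^{2z_{\bar s}})/\delta_i\to\rho\zeta$ uniformly. Pairing the weakly null sequence with $\varphi_n$ and with $y_0$ gives
\[
(y_0,\varphi_n)\int_0^Te^{-2\mu_nt}\rho\zeta\,dt=0,\qquad\int_0^Tw\rho\zeta\,dt=0 .
\]
Since $y_0\notin H_0$, the first identity gives \eqref{mom}. By the second, $(\Phi_{s_i}-\Phi_{\bar s})/\delta_i\to-\int_0^tw\rho\zeta$. Therefore, uniformly in $t$,
\begin{equation}\label{gamma}
\begin{gathered}
\gamma_i=\Phi_{s_i}\frac{d'(s_i)-d'(\bar s)}{\delta_i}-d'(\bar s)\int_0^tw\rho\zeta\,d\tau+o(1),\\
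|\gamma_i|\le C(|h|+\zeta^*)+o(1).
\end{gathered}
\end{equation}

\emph{Step 2: the local energy inequality.} Let $\psi\in X$ lie pointwise between $0$ and $h_i$. Then $\bar s+\delta_i\psi$ and $s_i-\delta_i\psi$ belong to $K$. Inserting them in \eqref{VI}, with $g=g_{\bar s}$, and in \eqref{VIi}, respectively, we obtain
\begin{equation}\label{two}
0\le\frac{\lambda a(\bar s,\psi)+\langle g_{\bar s},\psi\rangle}{\delta_i}\le-(\lambda-\theta_i)\,a(h_i,\psi)-\langle\gamma_i,\psi\rangle .
\end{equation}
The choice $\psi=h_i$ gives
\begin{equation}\label{norm}
\lambda-\theta_i\le-\langle\gamma_i,h_i\rangle ,
\end{equation}
so $h\ne0$.

Let $t_1<t_2$ be zeros of $h$, and let $\eta_i=|h_i(t_1)|+|h_i(t_2)|\to0$. Take $\psi_i=[h_i]_{\eta_i}$ on $[t_1,t_2]$ and $\psi_i=0$ elsewhere. By \eqref{trunc} and \eqref{two},
\[
(\lambda-\theta_i)\|\psi_i\|_X^2\le\langle|\gamma_i|,|\psi_i|\rangle .
\]
Since $\psi_i\to h$ uniformly on $[t_1,t_2]$, lower semicontinuity and \eqref{gamma} give \eqref{loop}. Thus Lemma~\ref{L4} applies.

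\emph{Step 3: case (iv)(a).} Here $b\le0$, so $\zeta\equiv0$ by Lemma~\ref{L4}. Hence $b=0$ on the open set $O=\{t\in(0,T)\setminus\{t_0\}:h(t)\ne0\}$. We show that $\gamma_i\to0$ a.e.\ on $O$. By dominated convergence, this contradicts \eqref{norm}.

If $\delta_*>0$, then $b=0$ and $d'\le0$ give $d'(s_*)=d'(\bar s)=0$ on $O$, and the claim follows from \eqref{gamma}.

Let $\delta_*=0$. Then $d'(\bar s)=0$ on $O$. If $t\in O$ and $\bar s'(t)\ne0$, then $d'$ vanishes in a neighborhood of $\bar s(t)$, so $\gamma_i(t)\to0$. It remains to show that $O_0=\{t\in O:\bar s'(t)=0\}$ has measure zero.

Take $\psi=\vartheta h_i$ in \eqref{two}, where $\vartheta\in C_c^\infty(O)$ and $0\le\vartheta\le1$. This gives $|\langle\nu,\vartheta h_i\rangle|\le C_\vartheta\delta_i\to0$. Hence $\nu=0$, that is, $\bar s''=M^2\bar s$, a.e.\ on $O$. Also $\bar s''=0$ a.e.\ on $O_0$. So if $O_0$ has positive measure, there is $t_1\in O$ with $\bar s(t_1)=\bar s'(t_1)=0$. Then $t_1<t_0$ and $d'(0)=0$. As long as $|\bar s|<s_-$, we have
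\[
\lambda\bar s''=\lambda M^2\bar s+\Phi_{\bar s}(t)\,d'(\bar s).
\]
With $\Phi_{\bar s}$ regarded as a given coefficient, uniqueness for the Cauchy problem gives $\bar s=0$ on $[t_1,t_0]$. This contradicts $\bar s(t_0)\ge s_-$.

\emph{Step 4: case (iv)(b).} Let $\sigma<T$ be the largest time such that $h=0$ on $[0,\sigma]$. Then $s_*(\sigma)=\bar s(\sigma)$ and $b(\sigma)=d'(\bar s(\sigma))$. If $\bar s(\sigma)\in\{0,s_-,s_+\}$, then $b$ has no zeros near $\sigma$. Hence $\zeta\not\equiv0$ and $\tau=\sigma$, contradicting Lemma~\ref{L4}.

Otherwise $\sigma>0$, and on a fixed neighborhood of $\sigma$ no constraint is active for $\bar s$ or, if $i$ is large, for $s_i$. On this neighborhood,
\[
(\lambda-\theta_i)(h_i''-M^2h_i)=\gamma_i .
\]
In the limit, $h$ belongs to $W^{2,\infty}$ near $\sigma$, with $|h''|\le C(|h|+\zeta^*)$ and $h(\sigma)=h'(\sigma)=0$. Thus
\[
\max_{[\sigma,\sigma+\eta]}|h|\le C\eta^2\max_{[\sigma,\sigma+\eta]}|h|
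\]
for small $\eta$. So $h$ vanishes beyond $\sigma$, a contradiction.
\end{proof}

We recall two notions of smallness in $H$. A \emph{Lipschitz hypersurface} is the graph of a Lipschitz function over a closed hyperplane. By Zaj\'{\i}\v{c}ek's theorem \cite{Z}, the points where a continuous convex function on $H$ is not G\^ateaux differentiable are covered by countably many such hypersurfaces.

A Borel set $N\subset H$ is \emph{Aronszajn null} if, for every sequence of nonzero vectors $f_n$ with dense linear span, $N$ is a union of Borel sets $N_n$ such that $N_n$ meets every line parallel to $f_n$ in a set of length zero. Such a set is null for every nondegenerate Gaussian measure \cite{Phelps}. ``Almost every $y_0$'' means every $y_0$ outside an Aronszajn null set.

\begin{theorem}\label{T2}
Let conditions (i)--(iv) hold and $s_-\le s_+$. Let all data except $y_0$ be fixed.

\noindent{\rm(1)} For $y_0\notin H_0$, Problem ($P$) has exactly one solution if and only if $j$ is G\^ateaux differentiable at $y_0$. The set of all $y_0\in H$ for which ($P$) has more than one solution is covered by countably many Lipschitz hypersurfaces.

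\noindent{\rm(2)} For almost every $y_0$, the solution $\{\bar y,\bar u\}$ is unique, and there is $c>0$ such that
\begin{equation}\label{growth}
J(y,u)\ge J(\bar y,\bar u)+c\|u-\bar u\|_U^2\quad\text{for all admissible }\{y,u\}.
\end{equation}

\noindent{\rm(3)} If \eqref{growth} holds at $y_0$, there is $C$ such that $\|\tilde u-\bar u\|_U\le C\|\tilde y_0-y_0\|$ whenever $\|\tilde y_0-y_0\|\le1$ and $\tilde u$ is optimal for $\tilde y_0$.
\end{theorem}
\begin{proof}
For $s$ in a bounded subset of $K$ and $f\in H$, we have
\begin{equation}\label{upper}
j(y_0+f)\le I(s)+(P_sy_0,f)+C\|f\|^2 .
\end{equation}
For $y_0$ in a ball, all optimal concentrations lie in a bounded set $K'\subset K$, on which $\|P_s\|\le C'$. In this ball, $\frac{C'}2\|y_0\|^2-j(y_0)$ coincides with
\begin{equation}\label{convex}
\sup_{s\in K'}\Bigl\{\tfrac12\bigl((C'-P_s)y_0,y_0\bigr)-\tfrac\lambda2\|s\|_X^2\Bigr\},
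\end{equation}
which is a continuous convex function of $y_0\in H$.

(1) Let $j$ be G\^ateaux differentiable at $y_0\notin H_0$. By \eqref{upper}, its gradient equals $P_sy_0$ for every optimal $s$. Two distinct optimal concentrations would contradict Lemma~\ref{L5}, applied to a constant sequence with $\theta_i=0$.

Conversely, let $\bar s$ be the only optimal concentration, and let $s_f$ be optimal for $y_0+f$. Then
\[
(P_{s_f}y_0,f)\le j(y_0+f)-j(y_0)\le(P_{\bar s}y_0,f)+C\|f\|^2 .
\]
By closedness, $P_{s_f}\to P_{\bar s}$ as $f\to0$, so $j$ is differentiable at $y_0$.

The covering follows from Zaj\'{\i}\v{c}ek's theorem, applied to \eqref{convex} for countably many balls, because $H_0$ lies in the union of the hyperplanes $\varphi_m^\perp$.

(2) We use second-order differentiability of convex functions, as is done for linear perturbations in finite dimensions \cite{BDL}. Let $N$ be the set of $y_0$ for which no admissible pair $\{\bar y,\bar u\}$ satisfies \eqref{growth} with some $c>0$. For fixed $c$, the set of $y_0$ admitting such a pair is closed, by weak compactness and lower semicontinuity. So $N$ is Borel.

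Let nonzero vectors $f_n$ have dense span. Let $N_n$ be the Borel set of those $y_0$ for which
\[
\inf_{0<\xi\le1}\xi^{-2}\bigl(j(y_0+\xi f_n)+j(y_0-\xi f_n)-2j(y_0)\bigr)=-\infty .
\]
A convex function of one variable has a second-order expansion almost everywhere. By \eqref{convex}, $N_n$ is therefore null on each line parallel to $f_n$. Also, for each $m$ there is $n$ such that $\varphi_m^\perp$ meets each line parallel to $f_n$ in one point. So it suffices to prove \eqref{growth} for $y_0\notin H_0\cup\bigcup_nN_n$.

Fix such $y_0$ and an optimal $\bar s$. Add \eqref{upper} for $(s,\xi f_n)$ and for $(\bar s,-\xi f_n)$. This gives
\[
-C_n\xi^2\le I(s)-j+\xi\bigl((P_s-P_{\bar s})y_0,f_n\bigr),\qquad|\xi|\le1,
\]
for all $s\in K$ with $I(s)\le j+1$. Optimizing in $\xi$, we get for these $s$
\begin{equation}\label{root}
\bigl|\bigl((P_s-P_{\bar s})y_0,f_n\bigr)\bigr|\le C_n'\sqrt{I(s)-j}.
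\end{equation}
In particular, $P_sy_0$ is the same for all optimal $s$. By Lemma~\ref{L5}, $\bar s$ is unique.

Suppose that \eqref{growth} fails. Choose $\theta_i\in(0,\lambda/2]$ with $\theta_i\to0$. The functionals $I(s)-\frac{\theta_i}2\|s-\bar s\|_X^2$ are weakly sequentially lower semicontinuous and uniformly coercive. Their infima over $K$ are less than $j$. So their minimizers $s_i$ are bounded, differ from $\bar s$, and satisfy \eqref{VIi} and
\[
I(s_i)-j<\tfrac12\theta_i\|s_i-\bar s\|_X^2 .
\]
Thus $s_i$ is a minimizing sequence, and $s_i\to\bar s$ in $X$. The vectors $(P_{s_i}-P_{\bar s})y_0/\|s_i-\bar s\|_X$ are bounded by Lemma~\ref{L1}. By \eqref{root}, their inner products with each $f_n$ tend to zero. Hence they tend to zero weakly, contradicting Lemma~\ref{L5}.

(3) Let $\tilde s$ correspond to $\tilde u$. By \eqref{growth}, the optimality of $\tilde s$ and Lemma~\ref{L1},
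\begin{align*}
c\|\tilde s-\bar s\|_X^2&\le\tfrac12\bigl((P_{\tilde s}-P_{\bar s})(y_0-\tilde y_0),y_0+\tilde y_0\bigr)\\
&\le C\|\tilde s-\bar s\|_X\|\tilde y_0-y_0\|.\qedhere
\end{align*}
\end{proof}

The theorem remains informative for normalized densities. Let nonzero $f_n\ge0$ have dense span, with $\sum\|f_n\|_{L^\infty(\Omega)}\le\eta<1$, and let $\xi_n$ be independent and uniform on $[0,1]$. By Fubini's theorem, \eqref{growth} holds almost surely at $(1-\eta)y_0+\sum\xi_nf_n$. So the data satisfying \eqref{growth} are dense in $\{0\le y_0\le1\}$, even in the uniform norm.

If $d$ is convex, then so is $G$, and \eqref{growth} holds for every $y_0$ with $c=\lambda/2$.

\section{Problem with penalty}

In this section $s_-\le s_+$. The penalized problem of \cite{KKKC} can then be written as follows.

\medskip
\noindent{\bf Problem ($P_\varepsilon$).} Minimize $J(y,u)+\varepsilon^{-1}\|r_s\|_U^2=I_\varepsilon(s)$ subject to \eqref{state}.
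\medskip

It is solvable by Lemma~\ref{L3}. We denote its value by $j_\varepsilon$ and any of its solutions by $\{y_\varepsilon,s_\varepsilon,u_\varepsilon\}$.

\begin{theorem}\label{T3}
Let conditions (i), (ii) hold and $s_-\le s_+$. Every sequence $\varepsilon\to0$ has a subsequence along which $\{y_\varepsilon,u_\varepsilon\}$ converges strongly in $Y\times U$ to a solution of ($P$). For small $\varepsilon$,
\[
0\le j-j_\varepsilon\le C\sqrt\varepsilon,\qquad s_\varepsilon\le s_++C\varepsilon,\qquad s_\varepsilon\ge s_--C\sqrt\varepsilon\ \text{ on }[t_0,T].
\]
\end{theorem}
\begin{proof}
Lemmas~\ref{L2} and \ref{L3} give the bounds for $s_\varepsilon$ and $\|r_{s_\varepsilon}\|_U^2\le C\varepsilon^{3/2}$. So every weak limit of $s_\varepsilon$ lies in $K$. Since $I(s_\varepsilon)\le j_\varepsilon\le j$, this limit is optimal, the convergence is strong, and $j_\varepsilon\to j$.

As in \cite{HSW}, we now integrate with respect to the penalty parameter. The value $j_\varepsilon$ is a concave function of $1/\varepsilon$ with supergradient $\|r_{s_\varepsilon}\|_U^2$. Hence
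\begin{equation}\label{path}
j-j_\varepsilon=\int_0^\varepsilon\|r_{s_\eta}\|_U^2\,\frac{d\eta}{\eta^2}\le C\sqrt\varepsilon .\qedhere
\end{equation}
\end{proof}

The leading part of the error comes from boundary layers at $t_0$ and $T$. For $\bar s=S_0g$ put
\[
(\alpha_1,\beta_1)=\bigl(\bar s'(t_0-),\bar s'(t_0+)\bigr),\qquad(\alpha_2,\beta_2)=\bigl(M\bar s(T),-\bar s'(T)\bigr).
\]
Thus $\alpha_1-\beta_1$ is the drop of the control at $t_0$, and $\alpha_2-\beta_2$ is its final value. Define
\[
\kappa_1(\bar s)=\sum_{l=1}^2\int_{\beta_l}^{\alpha_l}\sqrt{\xi^2-\beta_l^2}\,d\xi,\qquad
\kappa_2(\bar s)=\sum_{l=1}^2\int_{\beta_l}^{\alpha_l}\frac{(\xi-\beta_l)^2}{\sqrt{\xi^2-\beta_l^2}}\,d\xi,
\]
where a term with $\alpha_l=\beta_l$ is zero. Finally, let
\[
\Delta_\varepsilon(g)=\min_X\bigl(E_0+\langle g,\cdot\rangle\bigr)-\min_X\bigl(E_\varepsilon+\langle g,\cdot\rangle\bigr).
\]

\begin{lemma}\label{L6}
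Let $g\in L^\infty(0,T)$ and $\bar s=S_0g$. If $\alpha_l\ne\beta_l$, then $\alpha_l>\beta_l\ge0$, and $\bar s=s_-$ at the corresponding point $t_0$ or $T$. As $\varepsilon\to0$,
\[
\omega\Delta_\varepsilon(g)\to\lambda\kappa_1(\bar s),\qquad\omega\|S_\varepsilon g-\bar s\|_X^2\to\kappa_2(\bar s).
\]
\end{lemma}
\begin{proof}
Let $s=S_\varepsilon g$. For $l=1$ and $l=2$, respectively, put
\[
Z_\omega(\tau)=\omega\bigl(s(t_0+\tau/\omega)-s_-\bigr),\qquad Z_\omega(\tau)=\omega\bigl(s(T-\tau/\omega)-s_-\bigr).
\]
We omit the index $l$. By Lemma~\ref{L2} and \eqref{euler}, $Z_\omega'(0)\to\alpha$, and for $0\le\tau\le\omega(T-t_0)/2$,
\[
Z_\omega''=-Z_\omega^-+O(\omega^{-1}),\qquad Z_\omega^-\le Ce^{-\tau}+C\omega^{-1},\qquad|Z_\omega'|\le C .
\]
Integrate the equation from $\tau$ to $\omega\eta$. Letting $\omega\to\infty$ and then $\eta\to0$, we get
\begin{equation}\label{match}
\limsup_{\omega\to\infty}|Z_\omega'(\tau)-\beta|\le Ce^{-\tau}.
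\end{equation}

It suffices to prove the limits along a subsequence of any given sequence. So we may assume that $Z_\omega(0)$, which is bounded below, tends to $+\infty$ or to a finite limit.

In the first case, $Z_\omega^-\to0$ and $Z_\omega'\to\alpha$ locally uniformly, and $\alpha=\beta$ by \eqref{match}. We then write $Z^-=0$ and $Z'=\beta$.

In the second case, $\bar s=s_-$ at the point considered. Also $Z_\omega\to Z$ in $C^1_{\rm loc}[0,\infty)$, where
\[
Z''=-Z^-,\qquad Z'(0)=\alpha,\qquad Z'(\infty)=\beta,\qquad Z^-(\infty)=0 .
\]
Hence $\alpha\ge\beta\ge0$ and $(Z^-)^2=Z'^2-\beta^2$.

In both cases, the substitution $\xi=Z'(\tau)$ on the interval where $Z'>\beta$ gives
\begin{equation}\label{profile}
\begin{aligned}
\int_0^\infty(Z^-)^2d\tau&=\int_\beta^\alpha\sqrt{\xi^2-\beta^2}\,d\xi,\\
\int_0^\infty(Z'-\beta)^2d\tau&=\int_\beta^\alpha\frac{(\xi-\beta)^2}{\sqrt{\xi^2-\beta^2}}\,d\xi .
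\end{aligned}
\end{equation}

Put $h=s-\bar s$ and fix $L>0$. On each of the layers $(t_0,t_0+L/\omega)$ and $(T-L/\omega,T)$, rescaling gives
\[
\omega^3\int r_s^2\,dt\to\int_0^L(Z^-)^2d\tau,\qquad\omega\int h'^2dt\to\int_0^L(Z'-\beta)^2d\tau .
\]
Outside the layers, $\omega^3\int r_s^2\,dt\le C\omega^{-1}+Ce^{-2L}$ by \eqref{est}. Letting $L\to\infty$, we get $\omega^3\|r_s\|_U^2\to\kappa_1(\bar s)$. Since $s\to\bar s$ weakly in $X$, we have $\Delta_\varepsilon(g)\to0$. So the integral formula in \eqref{path} also holds for $\Delta_\varepsilon(g)$, with $S_\eta g$ in place of $s_\eta$. It gives the first limit.

For the second limit, we estimate $h'$ outside the layers. Away from $t_0$,
\[
-h''+M^2h=-\omega^2r_s-\nu/\lambda .
\]
Here $r_sh\ge0$, and $-\nu h\le|\nu||r_s|$ by \eqref{sign}. Also $|r_s|_1\le C\omega^{-2}$. So on any interval $(t_1,t_2)$ not containing $t_0$,
\[
\omega\int_{t_1}^{t_2}h'^2dt\le\omega\,hh'\Big|_{t_1}^{t_2}+C\omega^{-1}.
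\]
Recall that $\omega|h|_\infty\le C$. For the interval $(0,t_0)$, the right-hand side tends to zero, since $h'(t_0-)\to0$. For the interval between the layers, its upper limit is at most $Ce^{-L}$ by \eqref{match}. Finally, $\|h\|_X^2=\|h'\|_U^2+O(\omega^{-2})$. Letting $L\to\infty$ and using \eqref{profile} completes the proof.
\end{proof}

\begin{theorem}\label{T4}
Let conditions (i)--(iii) hold and $s_-\le s_+$.

\noindent{\rm(1)} For every $y_0$,
\[
\lim_{\varepsilon\to0}\frac{j-j_\varepsilon}{\sqrt\varepsilon}=\lambda\sqrt{\lambda/2}\;\max_{\bar s}\kappa_1(\bar s),
\]
where $\bar s$ runs over the optimal concentrations. Every limit point of $s_\varepsilon$ as $\varepsilon\to0$ attains this maximum.

\noindent{\rm(2)} Suppose that \eqref{growth} holds, as it does for almost every $y_0$ under (iv). Then
\[
\lim_{\varepsilon\to0}\frac{\|u_\varepsilon-\bar u\|_U^2}{\sqrt\varepsilon}=\sqrt{\lambda/2}\;\kappa_2(\bar s),
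\]
and for all sufficiently small $\varepsilon$,
\[
|s_\varepsilon-\bar s|_\infty+\|y_\varepsilon-\bar y\|_Y\le C\sqrt\varepsilon .
\]
If $\kappa_2(\bar s)>0$, then also $|s_\varepsilon-\bar s|_\infty\ge\sqrt\varepsilon/C$. The admissible concentration $\tilde s_\varepsilon=S_0g_{s_\varepsilon}$ satisfies
\[
\|\tilde s_\varepsilon-\bar s\|_X\le C\sqrt\varepsilon,\qquad I(\tilde s_\varepsilon)\le j+C\varepsilon .
\]
\end{theorem}
\begin{proof}
By strong convexity,
\begin{equation}\label{lip}
\|S_\varepsilon g_1-S_\varepsilon g_2\|_X\le C|g_1-g_2|_\infty\qquad(\varepsilon\ge0).
\end{equation}
Hence the concave function $g\mapsto\min(E_\varepsilon+\langle g,\cdot\rangle)$ has the continuous gradient $S_\varepsilon g$. Integrating along a segment and using \eqref{est}, we get, for bounded $g_1,g_2$,
\begin{equation}\label{dlip}
|\Delta_\varepsilon(g_1)-\Delta_\varepsilon(g_2)|\le C\omega^{-1}|g_1-g_2|_\infty .
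\end{equation}

Let $\bar s$ be any optimal concentration. By Lemma~\ref{L3}, $\bar s=S_0g_{\bar s}$ and $s_\varepsilon=S_\varepsilon g_{s_\varepsilon}$. Put $\hat s_\varepsilon=S_\varepsilon g_{\bar s}$. For any $g$, with $v=S_0g$ and $s=S_\varepsilon g$,
\[
I(v)-I_\varepsilon(s)=\Delta_\varepsilon(g)+\bigl(G(v)-G(s)-\langle g,v-s\rangle\bigr).
\]
For $g=g_{\bar s}$ and for $g=g_{s_\varepsilon}$, the last term is $O(\omega^{-2})$ by \eqref{taylor} and \eqref{est}. Now use $j_\varepsilon\le I_\varepsilon(\hat s_\varepsilon)$, $j\le I(\tilde s_\varepsilon)$ and \eqref{dlip}. We obtain
\begin{equation}\label{chain}
\begin{aligned}
\Delta_\varepsilon(g_{\bar s})-C\omega^{-2}&\le j-j_\varepsilon\le I(\tilde s_\varepsilon)-j_\varepsilon\\
&\le\Delta_\varepsilon(g_{\bar s})+C\omega^{-1}|s_\varepsilon-\bar s|_\infty+C\omega^{-2}.
\end{aligned}
\end{equation}

By Lemma~\ref{L6}, $\liminf\omega(j-j_\varepsilon)\ge\lambda\kappa_1(\bar s)$ for every optimal $\bar s$. Along any sequence with $s_\varepsilon\to\bar s$, we have $\omega(j-j_\varepsilon)\to\lambda\kappa_1(\bar s)$. Together with Theorem~\ref{T3}, this proves (1).

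Under \eqref{growth}, the chain \eqref{chain} and the bound $|s_\varepsilon-\tilde s_\varepsilon|_\infty\le C/\omega$ give
\[
c\|\tilde s_\varepsilon-\bar s\|_X^2\le I(\tilde s_\varepsilon)-j\le C\omega^{-1}\|\tilde s_\varepsilon-\bar s\|_X+C\omega^{-2}.
\]
This proves the estimates for $\tilde s_\varepsilon$. Hence $|s_\varepsilon-\bar s|_\infty\le C/\omega$, and Lemma~\ref{L1} gives the bound for $y_\varepsilon$.

By \eqref{lip} and \eqref{taylor}, $\|s_\varepsilon-\hat s_\varepsilon\|_X\le C/\omega$. So $\omega\|s_\varepsilon-\bar s\|_X^2$ has the same limit as $\omega\|\hat s_\varepsilon-\bar s\|_X^2$, which is $\kappa_2(\bar s)$.

Finally, by Lemma~\ref{L2}, the supremum and the total variation of $s_\varepsilon'-\bar s'$ are bounded uniformly in $\varepsilon$. Integration by parts gives $\|s_\varepsilon-\bar s\|_X^2\le C|s_\varepsilon-\bar s|_\infty$, and the lower bound follows.
\end{proof}

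Thus, under \eqref{growth}, solving one convex quadratic problem after ($P_\varepsilon$) restores the constraints and improves the error in the control from $O(\varepsilon^{1/4})$ to $O(\varepsilon^{1/2})$.

\section{Examples}

The first example shows that the exceptional set in Theorem~\ref{T2}(1) can separate $H$. In this sense, codimension one cannot be improved. The response $d$ below can be chosen infinitely differentiable and with the sign property required in \cite{KKKC}.

\begin{theorem}\label{T5}
Let conditions (i), (ii) hold. Let $d$ be nonincreasing and constant on $[s_-,s_1]$, where $s_-<s_1<s_+$, and let $d(s_+)<d(s_-)$. If $y_0\ne0$ and $\xi$ is large enough, then every continuous path in $H$ from $0$ to $\xi y_0$ contains an initial density for which ($P$) has at least two solutions.
\end{theorem}
\begin{proof}
For $s\in K$, the function $\min(s,s_-)$ lies in $K$. Its norm is strictly smaller than that of $s$ unless $s\le s_-$. If $s\le s_1$, this truncation does not change $G$. So each optimal $s$ satisfies either $\max s=s_-$ or $\max s\ge s_1$.

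Let $H_1$ and $H_2$ be the sets of initial densities admitting an optimal concentration of the first and of the second kind. They cover $H$, and they are closed by closedness. For zero initial density, $G=0$, so the same truncation gives $0\in H_1$.

Now fix $y_0\ne0$ and take $v=s_+\min(t/\eta,1)\in K$. For small $\eta>0$,
\[
G(v)<\frac12\int_0^Tw(t)e^{2d(s_-)t}dt\le G(s)\qquad\text{for all }s\le s_- .
\]
Replacing $y_0$ by $\xi y_0$ multiplies $G$ by $\xi^2$. So $\xi y_0\notin H_1$ for large $\xi$. By connectedness, the path meets $H_1\cap H_2$.
\end{proof}

The second example shows that the rates in Theorem~\ref{T4} are attained.

\begin{theorem}\label{T6}
Let conditions (i)--(iii) hold, let $s_-\le s_+$, and let $d$ be nonincreasing. If an optimal concentration satisfies $\bar s(t_1)=s_-$ for some $t_1\in(t_0,T)$, then
\[
\kappa_1(\bar s)\ge\tfrac12M^2s_-^2,\qquad\kappa_2(\bar s)\ge\tfrac12M^2s_-^2 .
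\]
Such a time $t_1$ exists for every optimal concentration if $\|y_0\|$ is small enough.
\end{theorem}
\begin{proof}
On $(t_0,T)$, consider
\[
W=\tfrac\lambda2(\bar s'^2-M^2\bar s^2)-\bigl(d(\bar s)-d(s_-)\bigr)\Phi_{\bar s}.
\]
By \eqref{sign}, $\nu\bar s'=0$ a.e. Therefore
\[
W'=\bigl(d(\bar s)-d(s_-)\bigr)we^{2z_{\bar s}}\le0 .
\]
Since $\bar s'(t_1)=0$ and $\Phi_{\bar s}(T)=0$, the inequality $W(T)\le W(t_1)$ reads $\beta_2^2-\alpha_2^2\le-M^2s_-^2$. Hence $\alpha_2\ne\beta_2$, and Lemma~\ref{L6} gives $\bar s(T)=s_-$. So $\alpha_2=Ms_-$ and $\beta_2=0$. The terms with $l=2$ in $\kappa_1$ and $\kappa_2$ both equal $M^2s_-^2/2$.

For $y_0=0$, the truncation used above shows that the optimal concentration equals $s_-$ on $[t_0,T]$. By closedness, as $y_0\to0$, optimal concentrations tend to $s_-$ uniformly on $[t_0,T]$. Also $|g_{\bar s}|_\infty\to0$. If $\bar s>s_-$ throughout $(t_0,T)$, then \eqref{sign} gives $\bar s''\ge M^2s_-/2$ there for small $\|y_0\|$. This is incompatible with uniform convergence to a constant.
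\end{proof}

\section{Conclusion}

Problem ($P$) is solvable exactly when $s_-\le s_+$. Under conditions (iii) and (iv), its solution is unique outside countably many Lipschitz hypersurfaces of initial densities, and it is stable for almost every initial density. For almost every initial density, the penalty method then has error $O(\varepsilon^{1/4})$ in the control and $O(\varepsilon^{1/2})$ in the states and the optimal value. The leading constants for the control and the value are explicit.

The proofs rely on the linearity of the tumor equation in $y$ and on the spatial homogeneity of the drug effect. Nonlinear reaction terms and space-dependent responses are not covered.

\end{document}
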